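\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\half}{\tfrac12}
\newcommand{\tO}{\tilde O}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}

\title{How accurate is least-action filtering?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Least-action filtering approximates the conditional law of a hidden diffusion path by the minimizer of an action plus a Gaussian process. We find the exact error of this approximation as the observations become precise, both for white-noise and for point-process observations. If the sensor is an embedding, the density of the true posterior with respect to the approximation, on the whole path space, has a log-normal limit with an explicit variance. The total variation error therefore tends to a number which is less than one and is generally positive. For additive signal noise we also find the limiting distance from the posterior to the set of all Gaussian measures. Adding polynomial terms to the drift, computed from linear ODEs, reduces the error below any given power of the noise level. If there are fewer sensors than hidden dimensions, the least-action path is generally inconsistent. We identify its limiting behaviour and the term which is missing from the action.
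\end{abstract}

\section{Introduction.}
A diffusion $(X_t)_{0\le t\le T}$ in $\R^n$ is seen only through a noisy record $Y$, and we want the conditional law $\Pi$ of its whole path. Rogers \cite{R} proposed an approximation which needs nothing but ordinary differential equations. One minimizes an action to obtain a path $x^*$, and expands the action to second order to obtain a centred Gaussian process $\xi$. The law $Q$ of $x^*+\xi$ is offered as a substitute for $\Pi$, and as a source of proposals when the observations are so informative that a particle filter collapses. No theorem relating $Q$ to $\Pi$ is given there. This paper determines the relation when the observation noise level $\e$ tends to zero and the noise in the signal stays fixed.

The usual argument for Laplace's method does not decide the question. The posterior fluctuates by about $\sqrt\e$ and decorrelates in time $\e$. Each of the $T/\e$ correlation intervals contributes a cubic error of order $\sqrt\e$ to the log-density, and the sum of these errors is of order one. The problem sits exactly on the boundary between success and failure.

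Suppose first that the sensor is an embedding. In Section \ref{S3} we continue the second-order analysis to all orders, and obtain diffusions whose laws are within any given power of $\e$ of $\Pi$ in total variation. In Section \ref{S4} we deduce the central result: under $Q$,
\begin{equation}\label{main}
\log\frac{d\Pi}{dQ}\ \Longrightarrow\ N(-v/2,\,v),\qquad v=\int_0^T\kappa(X_t)\,dt,
\end{equation}
for an explicit function $\kappa$ which does not involve the drift. In Section \ref{S5} we show, for additive signal noise, that $v=v_1+v_3$, where $v_1$ can be removed by shifting $x^*$ and $v_3$ cannot be removed by any Gaussian measure at all. This gives a necessary and sufficient condition for a Bernstein--von Mises theorem in total variation on path space. Section \ref{S6} treats sensors of lower dimension than the signal. There the least-action path typically gives a wrong answer even for quantities which the data determine. Section \ref{S7} draws the consequences for importance sampling.

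Estimation by minimizing an action goes back at least to Mortensen \cite{Mo}; see \cite{ZD,DTA} for its relation to posterior modes and \cite{Ma,Th} for Laplace approximations of transition densities. Hijab \cite{H} justified it when the signal noise vanishes together with the observation noise. In our regime, Katzur, Bobrovsky and Schuss \cite{KBS} and Picard \cite{P1,P2} obtained Gaussian limits and expansions for the conditional law at a single time, where the effect \eqref{main} is invisible. In fixed finite dimension, Laplace's approximation converges in total variation, and its use for importance sampling at small noise is studied in \cite{SSW}. In growing dimension the standard sufficient condition is that the squared effective dimension be small compared with the sample size; see \cite{KS} for a general theory and refinements. Here both quantities are of order $\e^{-2}$. Katsevich and Katsevich \cite{KK} give higher-order approximations beyond that threshold, which are the finite-dimensional counterpart of Theorem \ref{T1}. Nonparametric Bernstein--von Mises theorems such as \cite{CN} use much weaker topologies than total variation. We know of no earlier result which identifies the limit \eqref{main} or the distance to the nearest Gaussian measure.

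Our proofs borrow the representation of the posterior as a controlled diffusion \cite{FM,MN}, the observation that a well-chosen Gaussian removes the low Hermite components of the error \cite{KR}, and asymptotic independence on Wiener chaos \cite{NP,NR}.

\section{The setting.}\label{S2}
The signal solves
\[
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad a\equiv\sigma\sigma^T,
\]
and $X_0$ has density $e^{-\varphi}$. The sensor is a map $h:\R^n\to\R^q$. We assume throughout that $b,\sigma,\varphi,h$ are $C^\infty$, that $b,\sigma,\sigma^{-1},Db,D\sigma,Dh$ are bounded, and that $\varphi(x)\to\infty$ as $|x|\to\infty$. Two kinds of observation are treated together.
\begin{itemize}
\item[(W)] $Y_t=\int_0^th(X_s)\,ds+\e V_t$, where $V$ is an independent Brownian motion. We put $\chi(\eta)=\half|\eta|^2$.
\item[(P)] Given $X$, the components of $\e^{-2}Y$ are independent Poisson processes with intensities $\e^{-2}\exp h_j(X_t)$. We put $\chi(\eta)=\sum_je^{\eta_j}$.
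\end{itemize}
Let $m=(\nabla\chi)\circ h$. In both cases $V_t\equiv\e^{-1}(Y_t-\int_0^tm(X_s)\,ds)$ is a martingale. The density of $\Pi$ with respect to the prior is proportional to $e^{\ell}$, where
\[
\ell(x)=\e^{-2}\int_0^T\bigl\{h(x_t)\cdot dY_t-\chi(h(x_t))\,dt\bigr\}.
\]
The integral against $dY$ is defined by parts, so it makes sense for $H^1$ paths and for almost every path under the prior. The action is
\[
\cA(x)=\varphi(x_0)+\half\int_0^T\bigl|\sigma(x_t)^{-1}(\dot x_t-b(x_t))\bigr|^2dt-\ell(x).
\]
It is coercive and weakly lower semicontinuous on $H^1$. Let $x^*$ be any measurable choice of global minimizer.

Write $H(x,p)=b(x)\cdot p+\half p\cdot a(x)p$, and $\partial_u$ for the derivative in $x$ in the direction $u$. The divergence
\[
\cD(y,x)=\chi(h(y))-\chi(h(x))-m(x)\cdot(h(y)-h(x))
\]
has the expansion $\cD(x+u,x)=\half u\cdot g(x)u+\gamma_x(u)+O(|u|^4)$, where $g=Dh^T\chi''(h)Dh$ is the Fisher information and
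\begin{equation}\label{gamma}
\gamma_x(u)=\half\,\partial_uh\cdot\chi''(h)\,\partial_u^2h+\tfrac16\chi'''(h)(\partial_uh,\partial_uh,\partial_uh).
\end{equation}
Let $I_t=\e^{-1}(Y_t-\int_0^tm(x^*_s)\,ds)$. The Euler--Lagrange and Riccati equations of \cite{R} take the form
\begin{gather}
\dot x^*=H_p,\qquad dp=-H_x\,dt-\e^{-1}Dh^TdI,\qquad p_0=\nabla\varphi(x^*_0),\quad p_T=0,\label{EL}\\
d\theta=(\theta a\theta-B^T\theta-\theta B+H_{xx}-\e^{-2}g)\,dt+\e^{-1}D^2h\cdot dI,\qquad\theta_T=0.\label{Ric}
\end{gather}
Here $Bu=\partial_ub+(\partial_ua)p$, and all coefficients are evaluated at $(x^*_t,p_t)$. With $K=a\theta-B$, the \emph{least-action approximation} $Q$ is the law of $x^*+\xi$, where
\begin{equation}\label{Q}
d\xi_t=-K_t\xi_t\,dt+\sigma(x^*_t+\xi_t)\,d\bar W_t,\qquad\xi_0\sim N\bigl(0,(D^2\varphi(x^*_0)+\theta_0)^{-1}\bigr).
\end{equation}
The data are held fixed, and $\bar W$ always denotes the Brownian motion driving the path law under discussion. For constant $\sigma$, \eqref{Q} is exactly the Gaussian process of \cite{R}. For general $\sigma$ we have used $\sigma(x^*+\xi)$ in place of $\sigma(x^*)$, which would give the wrong quadratic variation.

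Put $\delta=\sqrt\e$ and $L=\log(1/\e)$. Divide $[0,T]$ into $\lceil T/\e\rceil$ equal \emph{cells}. A tilde over a process denotes its linear interpolation on this grid. Let $\cE_R$ be the event that $\sup|X|\le R$ and that $X$ and $V$ oscillate by at most $L\delta$ on every cell. The exponential martingale inequality, in Bernstein's form for (P), gives
\begin{equation}\label{good}
\mathbb P(\sup|X|\le R,\ \cE_R\text{ fails})=O(\e^k)\quad\text{for every }k.
\end{equation}
To prove convergence in probability it is therefore enough to work on $\cE_R$ with $R$ fixed and $\e$ small. Constants $c,C>0$ may depend on $R$, and $\tO(r)$ denotes a quantity bounded by $CL^Cr$ uniformly in $t$. Total variation distance is $\|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|$, and $\Phi$ is the standard normal distribution function.

\emph{Except in Section \ref{S6}, we assume that $h$ is an embedding}, that is, an immersion which is a homeomorphism onto its image. Then $g>0$, and we let $\Theta(x)$ be the positive definite solution of $\Theta a\Theta=g$. Define the tube
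\[
\cT=\{x:\ \sup_t|x_t-x^*_t|<L^2\delta\}.
\]

\begin{proposition}\label{P1}
For small $\e$, statements (i) and (ii) hold on $\cE_R$.
\begin{itemize}
\item[(i)] $\sup|x^*-X|\le CL\delta$. Both $p$ and $\dot x^*$ are $\tO(1/\delta)$, and $I$ oscillates by $\tO(\delta)$ on each cell.
\item[(ii)] Equation \eqref{Ric} has a solution on $[0,T]$, and $P\equiv\e\theta$ satisfies
\[
|P_t-\Theta(x^*_t)|\le Ce^{-c(T-t)/\e}+\tO(\delta).
\]
The fundamental matrix $\Psi$ of $\e\dot u=-a(x^*_t)P_tu$ satisfies $|\Psi(t,s)|\le Ce^{-c(t-s)/\e}$ for $s\le t$.
\item[(iii)] For every $k$, $\mathbb P\bigl(\cE_R\cap\{\Pi(\cT^c)>\e^k\}\bigr)\to0$.
\end{itemize}
\end{proposition}

\noindent{\sc Proof.} This is given in the Appendix.

\medskip\noindent
In particular $Q$, and the laws $Q_N$ below, are well defined with probability tending to one.

\section{Higher-order analysis.}\label{S3}
The posterior is a diffusion with drift $b-a\nabla U$, where $U$ is minus the logarithm of the likelihood of the future data. We look for an approximate $U$. Write $x=x^*_t+\xi$ and $\xi=\delta u$. Let $r_t(x)$ be $h(x)$ minus its second-order Taylor polynomial at $x^*_t$, and let $\rho=I-\tilde I$. We try
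\begin{equation}\label{U}
U_t(x)=-p_t\cdot\xi+\half\xi\cdot\theta_t\xi+\hat w_t(u),\qquad\hat w_t(u)=\e^{-1}\rho_t\cdot r_t(x)+w_t(u).
\end{equation}
Here $w=\sum_{k=1}^N\delta^kw^k$, and the $w^k_t$ are polynomials in $u$ whose coefficients are Lipschitz in $t$ and vanish at $T$. Thus $U_T=0$.

By \eqref{EL} and \eqref{Ric}, the function $U_t(x)-\e^{-1}(h(x)-h(x^*_t))\cdot I_t$ is Lipschitz in $t$, locally uniformly in $x$. The term containing $\rho$ was included for this purpose. We may therefore define a residual $\cR_t(x)$ by
\begin{align*}
\cR\,dt={}&d_tU-\e^{-1}(h(x)-h(x^*))\cdot dI\\
&+\bigl\{b\cdot\nabla U+\half\tr(aD^2U)-\half\nabla U\cdot a\nabla U+\e^{-2}\cD(x,x^*)\bigr\}dt.
\end{align*}
Up to a term not involving the path,
\[
\ell=\int_0^T\bigl\{\e^{-1}(h(x)-h(x^*))\cdot dI-\e^{-2}\cD(x,x^*)\,dt\bigr\}.
\]
Apply It\^o's formula under the prior to the part of $U$ which is Lipschitz in $t$, and integrate the other part by parts. This gives the exact identity
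\begin{equation}\label{exact}
\ell(x)=\text{const}-U_0(x_0)-\int_0^T\sigma^T\nabla U\cdot d\bar W-\half\int_0^T|\sigma^T\nabla U|^2dt-\int_0^T\cR_t(x_t)\,dt.
\end{equation}

Let $[f]_3$ denote $f$ minus its second-order Taylor polynomial in $u$ at $0$. On substituting \eqref{U} in $\cR$, equation \eqref{EL} cancels the linear part of $\e^{-2}\cD(x,x^*)-H(x,p-\theta\xi)$, and \eqref{Ric} cancels its quadratic part. Up to a function of $t$ alone, we are left with
\begin{align}
\e\cR={}&\bigl[\delta^{-2}\cD(x,x^*)-\delta b(x)\cdot(\delta p-Pu)-\half(\delta p-Pu)\cdot a(x)(\delta p-Pu)\bigr]_3\nonumber\\
&+\half\tr(a(x)P)-r\cdot\dot{\tilde I}-\half\rho\cdot D^3h(x^*)(\dot x^*,\xi,\xi)\nonumber\\
&+\e\partial_tw-\delta\dot x^*\cdot\nabla w+\bigl\{\delta b(x)+a(x)(\delta p-Pu)\bigr\}\cdot\nabla\hat w\nonumber\\
&+\half\tr(a(x)D^2\hat w)-\half\nabla\hat w\cdot a(x)\nabla\hat w,\label{res}
\end{align}
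where derivatives of $w$ and $\hat w$ are taken in $u$.

Regard $x^*$, $\delta p$, $P$, $\rho/\delta$ and $\delta\dot{\tilde I}$ as parameters. They are $\tO(1)$ by Proposition \ref{P1}. Use $\delta\dot x^*=\delta b(x^*)+a(x^*)\delta p$, and expand \eqref{res} in the remaining powers of $\delta$, counting $\e\partial_t$ as of order one. The terms involving $r$ or $\rho$ begin at order $\delta^2$. The coefficient of $\delta^0$ does not depend on $u$. For $1\le k\le N$ the coefficient of $\delta^k$ is
\begin{equation}\label{hier}
\e\partial_tw^k+\cL_tw^k+c^k_t,\qquad\cL_t=\half\tr(a(x^*_t)D^2)-a(x^*_t)P_tu\cdot\nabla,
\end{equation}
where $c^k_t$ is a polynomial in $u$ determined by the parameters and by $w^1,\dots,w^{k-1}$. In particular
\begin{equation}\label{c1}
c^1_t(u)=\gamma_{x^*_t}(u)-\half P_tu\cdot(\partial_ua)P_tu+\half\tr((\partial_ua)P_t).
\end{equation}

We choose $w^1,w^2,\dots$ in turn so that \eqref{hier} does not depend on $u$, with $w^k_t(0)=0$. Since $\cL_t$ does not raise degrees, this is a finite system of linear ODEs, solved backwards from $T$. Let $Q_N$ be the law of the diffusion with initial density proportional to $e^{-\varphi-U_0}1_{\{|u|<L^2\}}$, diffusion coefficient $\sigma$, and drift $b-a\nabla U$ until it leaves the tube and $b$ afterwards.

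\begin{theorem}\label{T1}
For every $N\ge1$ and $\alpha<N/2$,
\[
\e^{-\alpha}\,\|\Pi-Q_N\|\to0\quad\text{in probability.}
\]
\end{theorem}

\noindent{\sc Proof.}
The process with generator $\e^{-1}\cL_s$, started from $u$ at time $t$, has the form $\Psi(s,t)u+\zeta_{s,t}$, where $\zeta_{s,t}$ is a centred Gaussian vector of bounded covariance. Hence
\begin{equation}\label{wk}
w^k_t(u)=\e^{-1}\int_t^TE\bigl[c^k_s(\Psi(s,t)u+\zeta_{s,t})-c^k_s(\zeta_{s,t})\bigr]ds.
\end{equation}
Every term of the integrand contains a factor $\Psi(s,t)$. By induction, the coefficients of $c^k$ and $w^k$ are $\tO(1)$. Taylor's theorem applied to \eqref{res} now shows that for $|u|\le L^2$, $\e\cR$ is a function of $t$ plus $\tO(\delta^{N+1})$. By \eqref{exact} and Girsanov's theorem,
\begin{equation}\label{flat}
\log\frac{d\Pi}{dQ_N}=\text{const}+\tO(\delta^{N-1})\quad\text{on }\cT.
\end{equation}

Under $Q_N$, until the path leaves the tube, $u_t=(x_t-x^*_t)/\delta$ satisfies
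\begin{equation}\label{du}
du_t=\e^{-1}\bigl\{-a(x^*_t)P_tu_t+\tO(\delta)\bigr\}dt+\delta^{-1}\sigma(x_t)\,d\bar W_t.
\end{equation}
Because $p_0=\nabla\varphi(x^*_0)$, the density of $u_0$ on $\{|u|<L^2\}$ is proportional to $\exp(-\half u\cdot P_0u+\tO(\delta))$. Outside a set of probability $O(\e^k)$ for every $k$, we have $|u_0|\le L$, and the martingale in \eqref{du} oscillates by at most $L$ on each cell. Variation of constants and the bound on $\Psi$ then give $|u_t|\le CL$. Thus $Q_N(\cT^c)=O(\e^k)$ for every $k$.

Combining this with Proposition \ref{P1}(iii) and with \eqref{flat} for $N+1$, we get $\|\Pi-Q_{N+1}\|=\tO(\delta^N)$ on $\cE_R$, outside an event of vanishing probability. The drifts of $Q_N$ and $Q_{N+1}$ differ by $\tO(\delta^N)$, and their initial log-densities by $\tO(\delta^{N+1})$. Girsanov's theorem and Pinsker's inequality give $\|Q_N-Q_{N+1}\|=\tO(\delta^N)$.
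\hfill$\square$

\section{The error of the second-order analysis.}\label{S4}
Freeze the coefficients at a point $x$. The operator $\cL_x=\half\tr(aD^2)-a\Theta u\cdot\nabla$ generates an Ornstein--Uhlenbeck process with invariant law $\nu_x=N(0,(2\Theta)^{-1})$. It is invertible on the polynomials of any given maximal degree which have mean zero under $\nu_x$. Let $w_x$ be the odd cubic polynomial which solves
\[
-\cL_xw_x=\gamma_x(u)-\half\Theta u\cdot(\partial_ua)\Theta u+\half\tr((\partial_ua)\Theta),
\]
and put
\begin{equation}\label{kappa}
\beta_x(u)=-\sigma^T\nabla w_x(u)-\sigma^{-1}(\partial_ua)\Theta u,\qquad\kappa(x)=\int|\beta_x|^2\,d\nu_x.
\end{equation}

\begin{theorem}\label{T2}
Let $v=\int_0^T\kappa(X_t)\,dt$. The L\'evy distance between the law of $\log(d\Pi/dQ)$ under $Q$ and $N(-v/2,v)$ tends to zero in probability. Consequently
\[
\|\Pi-Q\|\to2\Phi(\sqrt v/2)-1\quad\text{in probability.}
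\]
\end{theorem}

\noindent{\sc Proof.}
Our estimates are uniform over outcomes in $\cE_R$ with $\Pi(\cT^c)\le\e$. It suffices to consider a deterministic sequence of such outcomes, with $\e\to0$, along which $v$ converges. Both $\Pi$ and $Q$ are equivalent to the prior, and $\|\Pi-Q_1\|\to0$. Hence $d\Pi/dQ-dQ_1/dQ\to0$ in $L^1(Q)$, and we may replace $\Pi$ by $Q_1$.

Equation \eqref{du} and the description of the initial density hold under $Q$ as well, since $B=\tO(1/\delta)$. So $Q(\cT)\to1$, and the ratio of the initial densities of $Q_1$ and $Q$ tends to one on the tube. Inside the tube, the drift of $Q_1$ minus that of $Q$ is
\[
\bigl\{H_p(x,p)-H_p(x^*,p)-B\xi\bigr\}-(a(x)-a(x^*))\theta\xi-\delta^{-1}a(x)\nabla\hat w.
\]
The term in braces is $\tO(\delta)$, so the difference equals
\[
-(\partial_ua)Pu-a(x^*)\nabla w^1+\tO(\delta).
\]
Suppose $t\le T-2\e L^2$ and $t\le s\le t+\e L^2$. By Proposition \ref{P1}, $x^*_s=x^*_t+\tO(\delta)$ and $P_s=\Theta(x^*_t)+\tO(\delta)$. Formulae \eqref{c1} and \eqref{wk} then give $\nabla w^1_t=\nabla w_{x^*_t}+\tO(\delta)$. The difference of drifts is therefore $\sigma(x)\beta_{x^*_t}(u)+\tO(\delta)$, except on a final interval of length $2\e L^2$, where it is $\tO(1)$. By Girsanov's theorem,
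\begin{equation}\label{LR}
\log\frac{dQ_1}{dQ}=M-\half\int_0^T|\beta_{x^*_t}(u_t)|^2dt+o_Q(1),\qquad M\equiv\int_0^T\beta_{x^*_t}(u_t)\cdot d\bar W_t.
\end{equation}

Let $f_x(u)$ be any polynomial whose coefficients are smooth in $x$. Choose a polynomial $k_x$, also smooth in $x$, with $\cL_xk_x=f_x-\nu_x(f_x)$. Apply It\^o's formula to $\e k_{x^*_t}(u_t)$, using \eqref{du}. Inside the tube the boundary terms are $\tO(\e)$, and the martingale has quadratic variation $\tO(\e)$. Outside the final interval the drift is $\cL_{x^*_t}k_{x^*_t}(u_t)+\tO(\delta)$, and within it the drift is $\tO(1)$. Hence
\begin{equation}\label{avg}
\int_0^Tf_{x^*_t}(u_t)\,dt-\int_0^T\nu_{X_t}(f_{X_t})\,dt\to0\quad\text{in $Q$-probability.}
\end{equation}
Taking $f=|\beta|^2$ shows that the quadratic variation of $M$ is $v+o_Q(1)$. The martingale central limit theorem and \eqref{LR} prove the first assertion. The second follows from $\|\Pi-Q\|=E_Q(1-d\Pi/dQ)^+$.
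\hfill$\square$

\medskip\noindent{\sc Remarks.}
(i) The function $\kappa$ does not involve $b$ or $\varphi$. Nonlinearity of the drift, however strong, costs nothing in the limit.

\smallskip\noindent
(ii) Let $\sigma$ be constant. Split $\kappa=\kappa_1+\kappa_3$, where $\kappa_1=|\nu_x(\beta_x)|^2$. Choose linear coordinates in which $a=I$ and $g(x)=\operatorname{diag}(\lambda_i^2)$ with $\lambda_i>0$, and write $\gamma_x(u)=\sum\gamma_{ijk}u_iu_ju_k$ with symmetric coefficients. In Wick products for $\nu_x$,
\[
\gamma_x(u)=\sum_{i,j,k}\gamma_{ijk}:\!u_iu_ju_k\!:+\ \frac32\sum_{i,k}\frac{\gamma_{iik}}{\lambda_i}u_k.
\]
These products are eigenfunctions of $-\cL_x$, with eigenvalues $\lambda_i+\lambda_j+\lambda_k$ and $\lambda_k$. Since $\kappa=2\nu_x(w_x\gamma_x)$, we obtain
\begin{equation}\label{k13}
\kappa_1=\frac94\sum_k\frac1{\lambda_k^2}\Bigl(\sum_i\frac{\gamma_{iik}}{\lambda_i}\Bigr)^2,\qquad
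\kappa_3=\frac32\sum_{i,j,k}\frac{\gamma_{ijk}^2}{\lambda_i\lambda_j\lambda_k(\lambda_i+\lambda_j+\lambda_k)}.
\end{equation}

\section{The best Gaussian approximation.}\label{S5}
One might hope to remove the error by choosing the mean and covariance better, as variational methods try to do. The next result says exactly how much can be gained.

\begin{theorem}\label{T3}
Let $\sigma$ be constant, and let $v_j=\int_0^T\kappa_j(X_t)\,dt$. Then, in probability,
\[
\inf_{\cG}\|\Pi-\cG\|\to2\Phi(\sqrt{v_3}/2)-1,
\]
where the infimum is over all Gaussian measures on $C([0,T];\R^n)$. It is asymptotically attained by a translate of $Q$. The limit is almost surely zero if and only if $\gamma\equiv0$. In case (W) this happens if and only if $Dh^TDh$ is constant.
\end{theorem}

\noindent{\sc Proof.}
We again work along a deterministic sequence, on which $v_1$ and $v_3$ converge. Under $Q$ the process $u$ is centred Gaussian. Its covariance is bounded, and equals $(2\Theta(x^*_t))^{-1}+o(1)$ for $0<t<T$. As $\beta_x$ is an even quadratic polynomial, we can write $M=M_1+M_3$, where
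\[
M_1=\int_0^TE_Q\beta\cdot d\bar W,\qquad M_3=\int_0^T(\beta-E_Q\beta)\cdot d\bar W
\]
lie in the first and third Wiener chaos of $(\xi_0,\bar W)$. By \eqref{avg} and the martingale central limit theorem, $(M_1,M_3)$ converges, with its second moments, to a pair of independent centred normal variables with variances $v_1$ and $v_3$. The limit of $d\Pi/dQ$ has mean one, so these densities are uniformly integrable.

The measure $\cG$ with $d\cG/dQ=\exp(M_1-\half E_QM_1^2)$ is a translate of $Q$. By \eqref{LR} and the independence just noted, $\|\Pi-\cG\|\to2\Phi(\sqrt{v_3}/2)-1$.

For the lower bound we may assume $v_3>0$. Take any sequence of Gaussian measures $\cG$, and pass to a subsequence on which the Hellinger affinity of $\cG$ and $Q$ converges. If the limit is zero, there are sets $A$ with $Q(A)\to0$ and $\cG(A)\to1$. Uniform integrability gives $\Pi(A)\to0$, so $\|\Pi-\cG\|\to1$.

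Otherwise we use the Feldman--H\'ajek theorem \cite{B}. In suitable linear coordinates, which are independent standard normal under $Q$, we have $\cG=\bigotimes_iN(\mu_i,s_i^2)$. The affinity is
\[
\prod_i\Bigl(\frac{2s_i}{1+s_i^2}\Bigr)^{1/2}\exp\Bigl(-\frac{\mu_i^2}{4(1+s_i^2)}\Bigr).
\]
Since it is bounded below, the $s_i$ are bounded away from $0$ and $\infty$, and $\sum\{\mu_i^2+(s_i-1)^2\}$ is bounded. Thus $\log(d\cG/dQ)$ is a bounded constant plus a variable $F$ which lies in the sum of the first two chaoses and is bounded in $L^2$. The relative entropy of $\cG$ with respect to $Q$ is bounded, so $d\cG/dQ$ is uniformly integrable.

We claim that $M_3$ is asymptotically independent of $F$; the argument is that of \cite{NR}. Let $f$ be the symmetric kernel of $M_3$. By \cite[Theorem 1]{NP}, a sequence in the third chaos which converges, with its variance, to a normal law has contractions $f\otimes_1f$ and $f\otimes_2f$ tending to zero. For a symmetric kernel $k$ of order $j\le2$ and $1\le i\le j$,
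\[
\|f\otimes_ik\|^2=\langle f\otimes_{3-i}f,\ k\otimes_{j-i}k\rangle\le\|f\otimes_{3-i}f\|\,\|k\|^2.
\]
With $\mathsf D$ the Malliavin derivative, the product formula gives $\|\mathsf DM_3\|^2\to3v_3$ and $\langle\mathsf DM_3,\mathsf DF\rangle\to0$ in $L^2$. Put $\psi(s)=E_Qe^{isM_3+itF}$. Gaussian integration by parts gives
\[
\psi'(s)=-\tfrac13E_Q\bigl[\langle\mathsf DM_3,\ s\mathsf DM_3+t\mathsf DF\rangle e^{isM_3+itF}\bigr]=-sv_3\psi(s)+o(1),
\]
locally uniformly in $s$. This proves the claim.

It follows that $M_3$ is asymptotically $N(0,v_3)$ under $\cG$. By \eqref{LR} it is asymptotically $N(v_3,v_3)$ under $\Pi$. Testing on the event $\{M_3>v_3/2\}$ gives the lower bound.

Since $X_0$ has a positive density, \eqref{k13} shows that $v_3=0$ almost surely exactly when $\gamma\equiv0$. In case (W), $\gamma_x(u)=\frac14u\cdot(\partial_ug)u$. So $\gamma\equiv0$ says that $u\cdot g(x+tu)u$ never depends on $t$. Apply this to the two lines which join $x$ and $y$ to the point $x+tu$, and let $t\to\infty$. As $g$ is bounded, we get $u\cdot g(x)u=u\cdot g(y)u$, so $g$ is constant. The converse is clear.
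\hfill$\square$

\medskip\noindent{\bf Example 1.}
In case (W) with $n=q=1$ and constant $\sigma$, \eqref{k13} gives
\[
v=\frac{11}{16}\,\sigma^2\int_0^T\Bigl(\frac{h''}{h'}\Bigr)^2(X_t)\,dt,\qquad v_3=\frac2{11}\,v.
\]

\medskip\noindent{\bf Example 2.}
Take the point process with log-Brownian intensity of \cite[Example 5]{R}, with the logarithm of the intensity as the state. This is case (P) with $h(x)=x$ and constant $b$ and $\sigma$. The limits are deterministic:
\[
v=\frac{11\sigma^2T}{144},\qquad v_3=\frac{\sigma^2T}{72}.
\]
When $\sigma^2T=1$, the error of the least-action approximation tends to about $0.110$ as the number of points grows. The error of the best Gaussian approximation to the log-intensity tends to about $0.047$.

\section{Fewer sensors than dimensions.}\label{S6}
In \cite[Example 4]{R} two hidden components are estimated from one observed component, and the poor result is put down to noise and not to the method. We now show that in such problems the method itself can be at fault.

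Consider case (W) with $x=(z,y)\in\R^q\times\R^{n-q}$ and $h(x)=z$. Write $Z=h(X)$ and $\Gamma=Dh\,a\,Dh^T$. The matrix $\Gamma(X_t)$ is the rate of quadratic variation of $Z$, and the possibility of filtering it as $\e\to0$ is due to Picard \cite{P3}. We treat the original action and a corrected one together. For $\iota\in\{0,1\}$ put
\begin{align*}
\cA^\iota(x)&=\cA(x)+\frac\iota{2\e}\int_0^T\tr\Gamma(x_t)^{1/2}\,dt,\\
f^\iota_t(x)&=\tfrac14\tr\bigl\{\Gamma(x)^{-1/2}\Gamma(X_t)+(2\iota-1)\Gamma(x)^{1/2}\bigr\},
\end{align*}
and let $\underline f^\iota_t=\inf_yf^\iota_t(Z_t,y)$.

\begin{theorem}\label{T4}
Let $x^\iota=(z^\iota,y^\iota)$ minimize $\cA^\iota$. Then, in probability,
\begin{equation}\label{lim4}
\int_0^T|z^\iota_t-Z_t|^2dt\to0,\qquad\int_0^T\bigl|f^\iota_t(x^\iota_t)-\underline f^\iota_t\bigr|\,dt\to0.
\end{equation}
In particular:
\begin{itemize}
\item[(i)] if $q=1$, the least-action path $x^0$ satisfies
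\[
\int_0^T\bigl|\Gamma(x^0_t)-\sup_y\Gamma(Z_t,y)\bigr|\,dt\to0;
\]
\item[(ii)] for every $q$, the corrected path satisfies $\int_0^T|\Gamma(x^1_t)-\Gamma(X_t)|^2dt\to0$.
\end{itemize}
\end{theorem}

\noindent{\sc Proof.}
Normalize the action as in \eqref{cell} of the Appendix. The bound \eqref{coer} does not use the embedding assumption, and in case (W) it holds with $e^2$ in place of $\min(e^2,e)$. Comparison with $\tilde X$ gives
\begin{equation}\label{energy}
\int_0^T\bigl\{|\dot x^\iota|^2+\e^{-2}|z^\iota-Z|^2\bigr\}dt=\tO(1/\e).
\end{equation}
This proves the first limit in \eqref{lim4}.

\smallskip\noindent\emph{A quadratic problem.}
Group the cells into blocks $J$ of length comparable to $\e^{3/4}$. For a fixed positive definite matrix $G$ let
\[
S^G_J(z)=\int_J\Bigl\{\half\dot z\cdot G^{-1}\dot z+\frac{|z-Z|^2}{2\e^2}-\frac{(z-Z)\cdot\dot{\tilde V}}\e+\frac{(V-\tilde V)\cdot\dot z}\e\Bigr\}dt.
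\]
Extend $Z$ and $V$ as constants outside $[0,T]$. The Euler--Lagrange equation is solved by
\[
z^G_t=\int_\R\frac{G^{1/2}}{2\e}\,e^{-G^{1/2}|t-s|/\e}\,(Z_s\,ds+\e\,dV_s),
\]
and on $\cE_R$ we have $z^G-Z=\tO(\delta)$ and $\dot z^G=\tO(1/\delta)$. For any path $z$, with $\zeta=z-z^G$,
\begin{equation}\label{quad}
S^G_J(z)-S^G_J(z^G)=\bigl[\zeta\cdot G^{-1}\dot z^G\bigr]_{\partial J}+\half\int_J\bigl\{\dot\zeta\cdot G^{-1}\dot\zeta+\e^{-2}|\zeta|^2\bigr\}dt\ \ge-\tO(1),
\end{equation}
because $\sup_J|\zeta|^2$ is at most $C\e$ times the integral.

We also claim that
\begin{equation}\label{lln}
\sum_J\Bigl|\e S^G_J(z^G)-\tfrac14\int_J\tr\bigl\{G^{-1/2}\Gamma(X_t)-G^{1/2}\bigr\}dt\Bigr|\to0\quad\text{in }L^1.
\end{equation}
The contribution of one cell to $S^G_J(z^G)$ is a quadratic functional of the increments of $(Z,V)/\delta$, with weights which decay exponentially on the time scale $\e$. It is bounded in $L^2$, so the first and last blocks may be ignored. In any other block, drop the drift of $Z$ and freeze its diffusion coefficient at a time $\e L^2$ before the block begins. This changes each cell's contribution by $o(1)$ in $L^2$. Conditionally on the past, $Z$ is now a Brownian motion independent of $V$, with the frozen covariance $G_0$. Up to a negligible tail, the contributions form a stationary sequence with exponentially decaying correlations. The transfer function of the smoother $z^G$, in time $t/\e$, is $G(G+\omega^2)^{-1}$. By Plancherel's formula the mean contribution per unit of this time is
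\[
\frac1{4\pi}\int_\R\tr\bigl\{(G+\omega^2)^{-1}(G_0-G)\bigr\}d\omega=\tfrac14\tr\bigl\{G^{-1/2}G_0-G^{1/2}\bigr\}.
\]
Here the term in $G_0$ comes from $Z$, the other comes from $V$, and the cross terms have mean zero. The number of cells in a block tends to infinity, so \eqref{lln} follows.

\smallskip\noindent\emph{Lower bound.}
Fix a small $\eta>0$. There are $\eta'>0$ and a finite set $\mathcal C$ of matrices with the following property. For each $x$ some $G\in\mathcal C$ satisfies
\[
(1+\eta)\Gamma(x')\le G\le(1+2\eta)\Gamma(x')\quad\text{whenever }|x'-x|\le\eta'.
\]
By \eqref{energy}, $x^\iota$ oscillates by more than $\eta'$ on only $\tO(\e^{-1/4})$ blocks. Their total length is $\tO(\delta)$, and by \eqref{coer} they contribute at least $-\tO(\delta)$ to $\e\cA^\iota$. On any other block, with the corresponding $G$,
\[
|\sigma^{-1}(\dot x-b)|^2\ge(\dot z-Dh\,b)\cdot\Gamma^{-1}(\dot z-Dh\,b)\ge\dot z\cdot G^{-1}\dot z-C_\eta.
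\]
Using \eqref{quad} and \eqref{lln} for the finitely many $G\in\mathcal C$, we obtain
\[
\e\cA^\iota(x^\iota)\ge\int_0^Tf^\iota_t(x^\iota_t)\,dt-C\eta-o_{\mathbb P}(1).
\]

\smallskip\noindent\emph{Upper bound.}
Enlarge $\mathcal C$ so that for each $x$ it also contains a matrix between $(1-2\eta)\Gamma(x)$ and $(1-\eta)\Gamma(x)$. Choose a finite partition of $[0,T]$ and points $\bar x_j=(\bar z_j,\bar y_j)$, depending on $X$ and $\eta$ but not on $\e$, so that on the $j$th piece
\[
f^\iota_t(\bar x_j)\le\underline f^\iota_t+\eta,\qquad|Z_t-\bar z_j|\le\eta''.
\]
Move the junctions to the nearest ends of blocks. Let $G_j\in\mathcal C$ be the lower approximation to $\Gamma(\bar x_j)$, and on the $j$th piece put
\[
x_t=\bar x_j+a(\bar x_j)Dh^T\Gamma(\bar x_j)^{-1}(z^{G_j}_t-\bar z_j).
\]
Then $z=z^{G_j}$ and $|\sigma(\bar x_j)^{-1}\dot x|^2=\dot z\cdot\Gamma(\bar x_j)^{-1}\dot z$. If $\eta''$ is small enough, it follows that $|\sigma(x)^{-1}(\dot x-b)|^2\le\dot z\cdot G_j^{-1}\dot z+C_\eta$. At each junction pass linearly from one formula to the next over a time $\delta$. There $z-Z=\tO(\delta)$ and $\dot x=\tO(1/\delta)$, with constants depending on $X$ and $\eta$, so the junctions contribute $o(1)$ to $\e\cA^\iota$. By \eqref{lln},
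\[
\e\cA^\iota(x^\iota)\le\int_0^T\underline f^\iota_t\,dt+C\eta+o_{\mathbb P}(1).
\]

Since $f^\iota_t(x^\iota_t)\ge\underline f^\iota_t-C|z^\iota_t-Z_t|$ and $\eta$ is arbitrary, the two bounds prove \eqref{lim4}. For $q=1$, $f^0_t$ is a decreasing function of $\Gamma(x)$ whose derivative is bounded away from zero. This gives (i). Statement (ii) follows from
\begin{equation}\label{sq}
f^1_t(x)=\half\tr\Gamma(X_t)^{1/2}+\tfrac14\bigl\|\Gamma(x)^{-1/4}\bigl(\Gamma(x)^{1/2}-\Gamma(X_t)^{1/2}\bigr)\bigr\|_{\rm HS}^2.
\end{equation}
\hfill$\square$

\medskip\noindent{\sc Remarks.}
(i) We have $f^0_t=f^1_t-\half\tr\Gamma^{1/2}$. By \eqref{sq}, $f^0_t(X_t)>\underline f^0_t$ whenever $\nabla_y\tr\Gamma^{1/2}(X_t)\ne0$. So for every $q$, least action is inconsistent for $\Gamma(X)$ unless $\tr\Gamma^{1/2}$ is independent of $y$.

\smallskip\noindent
(ii) The failure is of the kind found by Neyman and Scott \cite{NS}: about $T/\e$ nuisance variables have been maximized out when they should have been integrated out. The correction is the leading term of half the log-determinant which the integration would produce.

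\medskip\noindent{\bf Example 3.}
Take $n=2$, $q=1$, $\Gamma=2+\tanh y$ and $a=\operatorname{diag}(\Gamma,1/\Gamma)$. Here $\det a=1$, so the Euler likelihood has no determinant term to restore. The least-action estimate of the second coordinate tends to $+\infty$ in measure, whatever the true path. The corrected estimate converges in measure to the true path.

\section{Consequences for importance sampling.}\label{S7}
We return to the case of an embedding. Draw $k$ independent paths $x^{(i)}$ from $Q$, with weights $\varpi_i=(d\Pi/dQ)(x^{(i)})$. For a path functional $F$ with $|F|\le1$, the error of the self-normalized estimate of $\Pi(F)$ is at most
\[
\Bigl|\frac1k\sum_i\varpi_iF(x^{(i)})-\Pi(F)\Bigr|+\Bigl|\frac1k\sum_i\varpi_i-1\Bigr|.
\]
Truncating the weights at a level $A$ bounds the mean of this by $2A/\sqrt k+4E_Q[\varpi;\varpi>A]$. Theorem \ref{T2} makes the weights asymptotically uniformly integrable. So a number of paths which does not grow as $\e\to0$ achieves any prescribed accuracy with any prescribed probability, for each such $F$ and without resampling. This confirms the suggestion of \cite[Section 6]{R} as far as the noise level is concerned.

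The dependence on dimension is less favourable. For a system of independent components, $v$ is the sum of their contributions, so it typically grows like $nT$. Log-normal weights with large $v$ call for roughly $e^{v/2}$ paths \cite{CD}, and by Theorem \ref{T3} no Gaussian proposal removes the part $v_3$. With the proposal $Q_1$, on the other hand, the weights tend to one for each fixed $n$ and $T$.

\section{Conclusions.}
When the sensor determines the state, the least-action approximation misses the posterior by exactly a log-normal weight. Part of this error is unavoidable for Gaussian approximations, and all of it can be removed by solving further linear ODEs along the same path. When the sensor does not determine the state, the action needs an extra term of order $1/\e$ before its minimizer recovers even the quadratic variation of the observed coordinates. Our results keep $n$ and $T$ fixed, assume that the observation noise does not drive the signal, and concern the global minimizer of the action. They do not address the numerical problem of finding that minimizer.

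\appendix
\section{Appendix}
\noindent{\sc Proof of Proposition \ref{P1}.}
(i) Write $V=\tilde V+(V-\tilde V)$ and integrate by parts. Up to a constant not depending on the path, $\cA(x)=\varphi(x_0)+\sum_J\cA_J(x)$, where $J$ runs over the cells and
\begin{align}
\cA_J(x)=\int_J\Bigl\{&\half|\sigma(x)^{-1}(\dot x-b(x))|^2+\e^{-2}\cD(x,X)\nonumber\\
&-\e^{-1}(h(x)-h(X))\cdot\dot{\tilde V}+\e^{-1}(V-\tilde V)\cdot Dh(x)\dot x\Bigr\}dt.\label{cell}
\end{align}
Put $e=|h(x)-h(X)|$. Since $\chi''>0$ and $|X|\le R$, convexity gives $\cD(x,X)\ge c\min(e^2,e)$. Also $|\dot{\tilde V}|\le CL/\delta$ and $|V-\tilde V|\le CL\delta$. Young's inequality yields
\begin{equation}\label{coer}
\cA_J(x)\ge c\int_J\bigl\{|\dot x|^2+\e^{-2}\min(e^2,e)\bigr\}dt-CL^2.
\end{equation}
Moreover $\cA_J(\tilde X)\le CL^2$. As $h$ is an embedding, $e\ge c\min(|x-X|,1)$.

Call a grid point \emph{near} if $|x^*-X|\le AL\delta$ there, where $A\ge4$ is a constant to be chosen. Suppose a cell has an endpoint which is not near. Then either $|x^*-X|\ge AL\delta/4$ throughout the cell, or $x^*$ moves by at least $AL\delta/2$ within it. In both cases $\cA_J(x^*)\ge(cA^2-C)L^2$.

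Cut $[0,T]$ at the near points, and consider a piece consisting of $k$ cells. If $k\ge2$, each of its cells has an endpoint which is not near. Compare $x^*$ on this piece with the piecewise linear path which equals $x^*$ at the near ends and $X$ at all other grid points. That path costs at most $C(A^2+k)L^2$, including any increase in $\varphi$. Minimality gives, for $k\ge2$,
\[
k(cA^2-C)\le C(A^2+k),
\]
with constants independent of $A$. Fixing $A$ large, we conclude that $k$ is bounded. The same comparison and \eqref{coer} then give $\int|\dot x^*|^2\le CL^2$ on every piece. For small $\e$ no piece is the whole of $[0,T]$, so each has a near end. The Cauchy--Schwarz inequality gives $\sup|x^*-X|\le CL\delta$.

It follows that $I=V+\e^{-1}\int(m(X)-m(x^*))\,dt$ oscillates by $\tO(\delta)$ on each cell. By integration by parts, so does $\int f(x^*)\,dI$ for any smooth $f$. Since $\int_J|p|^2=\tO(1)$, we have $p=\tO(1/\delta)$ somewhere in each cell. By \eqref{EL} and $|H_x|\le C(1+|p|^2)$, the oscillation of $p$ on the cell is also $\tO(1/\delta)$. This proves (i).

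\smallskip\noindent
(ii) By (i), $B=\tO(1/\delta)$ and $H_{xx}=\tO(1/\e)$. In the time $s=(T-t)/\e$, on any interval of bounded length and while $P$ is bounded, \eqref{Ric} is the equation
\[
dP/ds=g-PaP
\]
with frozen coefficients, perturbed by a term whose integral over every subinterval is $\tO(\delta)$. For the frozen equation $\Theta$ is exponentially stable. It attracts the solution started from $0$, which is $\Theta\tanh(s\Theta)$ in coordinates with $a=I$. Hence there are $S,\eta>0$, uniform over $|x|\le R+1$, such that the time-$S$ map sends $0$ within $\eta/2$ of $\Theta$, and at least halves the distance to $\Theta$ on the $\eta$-ball about $\Theta$. By Gronwall's lemma, the perturbation and the motion of $x^*$ add $\tO(\delta)$ to this distance in each step of length $S$. Iteration gives existence and the bound on $P$.

Thus $P$ is bounded, and $P\ge cI$ except on a final interval of length $C\e$. If $\e\dot u=-aPu$, then
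\[
\frac d{dt}\,u\cdot a(x^*_t)^{-1}u=-2\e^{-1}u\cdot Pu+\tO(1/\delta)|u|^2,
\]
which gives the bound on $\Psi$.

\smallskip\noindent
(iii) Let $\mathcal K=\{m(x):|x|\le R\}$. Let $\mathcal Y$ be the event that on every cell the slope of $\tilde Y$ is within $\e^{1/4}$ of $\mathcal K$. This event depends only on $Y$, and contains $\cE_R$ for small $\e$.

Because $b$ and $\sigma$ are bounded, $X$ oscillates by at most $L\delta$ on every cell outside an event of probability $O(\e^k)$. Suppose that it does so and that $\sup|X|>R+1$. As $h$ is a Lipschitz embedding, there is a cell on which $h(X)$ is nearly constant and at distance at least $c$ from $\{h(x):|x|\le R\}$. On this cell the conditional mean of the slope given $X$ is bounded away from the compact set $\mathcal K$. Gaussian or Poisson tail bounds give $\mathbb P(\mathcal Y\mid X)\le Ce^{-c/\e}$. Together with \eqref{good}, this shows that $\mathbb P(\mathcal Y\setminus\cE_{R+1})=O(\e^k)$ for every $k$.

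On $\cE_{R+1}$ we have $X\in\cT$, by (i). Since $\Pi$ is the conditional law of $X$ given $Y$,
\[
\mathbb E\bigl[1_{\mathcal Y}\,\Pi(\cT^c)\bigr]=\mathbb P(\mathcal Y,\ X\notin\cT)=O(\e^k)\quad\text{for every }k.
\]
Markov's inequality completes the proof.
\hfill$\square$

\end{document}
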